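# Information divergences need no third pass

Claude

*Autonomous unpublished manuscript*

**Abstract** A data stream defines two probability distributions, and we wish to estimate a divergence between them. How much space is saved by each extra pass over the stream? We answer this question for every divergence that satisfies the data processing inequality. No decomposability, convexity or continuity is assumed, and the error may be additive or multiplicative.

Our main result is that the space is governed by one explicit distance between likelihood-ratio distributions when there is a single pass, and by another when there are two or more. The upper and lower bounds agree up to polylogarithmic factors, a factor of three in the error, and a polynomial change in the stream length. In this sense one fixed two-pass summary is as good as every constant-pass algorithm, for all such divergences at once. The second pass can save an exponential amount: for the Chernoff information, capped at 1, it reduces the dependence on the error from $(1/\epsilon)^{\Theta(1/\epsilon)}$ to $\epsilon^{-2}$.

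**Keywords** Information divergences · Data processing inequality · Multi-pass streaming · Sketches · Communication complexity

## 1 Introduction

Comparing two distributions is one of the basic tasks for an algorithm that cannot store its input. We work in the setting of Guha, Indyk and McGregor (2008).

**Definition 1** A stream of *size* $m$ is a sequence of at most $m$ elements of $\{p,q\}\times[m]$ in which both labels occur. It defines a *pair* $E=(p,q)$, where $p_i$ is the fraction of the elements labelled $p$ that name item $i$, and likewise for $q_i$. We also say that $E$ has size $m$.

Indyk (2000) gave a linear sketch of polylogarithmic size for the variational distance $\mathrm{TV}(E)=\frac12\|p-q\|_1$. Guha et al. (2006) approximated bounded $f$-divergences additively in two passes. Guha et al. (2008) did so in one pass, and their Shift Invariance Theorem rules out multiplicative approximation of the usual smooth $f$-divergences in any constant number of passes. Abdullah et al. (2016) later obtained multiplicative approximations when each coordinate arrives in aggregated form. These results leave open how the space depends on the number of passes.

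General characterizations are known for some functions of a single frequency vector. Braverman and Ostrovsky (2010) and Braverman et al. (2016) proved zero-one laws for sums over the coordinates. The latter paper has separate laws for one and two passes and is the closest precedent for ours. Błasiok et al. (2017) gave a near-optimal universal sketch for symmetric norms. Pettie and Wang (2025) sketch sums over vector-valued coordinates. Li et al. (2014) convert one-pass algorithms into linear sketches, provided that they handle deletions and very long streams.

*Monotone divergences* Guha et al. (2008) motivate the $f$-divergences by the axioms that they satisfy. We keep only one axiom.

**Definition 2** A function $D$ from pairs of distributions on finite sets to $[-\infty,\infty]$ is a *monotone divergence* if $D(Tp,Tq)\le D(p,q)$ for every stochastic matrix $T$.

The class contains all $f$-divergences. It also contains many quantities that are not sums over items, such as the Chernoff information, the power of the best test at a given level, the area under the optimal ROC curve, and the capacity of the channel with rows $p$ and $q$.

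An *$\epsilon$-approximation* returns a value in $[D-\epsilon,D+\epsilon]$ with probability at least $3/4$. This covers multiplicative error, since $\ln D$ is monotone whenever $D\ge0$ is. Space is the number of bits retained between stream elements, and computation is unrestricted. Random bits are free; by the argument of Newman (1991), $O(\log m)$ of them suffice. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $m$.

*Our contributions* In Sect. 2 we define two distances $\Delta_1,\Delta_2$ between pairs. Let $R_\kappa(D,\epsilon,m)$ be the largest value of $1/\Delta_\kappa(E,E')$ over pairs of size $m$ with $D(E')>D(E)+\epsilon$, or 1 if there are none. This is a two-point modulus in the spirit of Donoho and Liu (1991). The following hold for every monotone $D$.

- On streams of size $m^{O(1)}$, an $\epsilon$-approximation needs $\tilde\Omega(R_1(D,6\epsilon,m))$ bits in one pass and $\tilde\Omega(R_2(D,6\epsilon,m)/P)$ bits in $P$ passes (Sect. 3).
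- On streams of size $m$, there are $\epsilon$-approximations with $\tilde O(R_1(D,2\epsilon,m))$ bits in one pass and $\tilde O(R_2(D,2\epsilon,m))$ bits in two (Sect. 4).
- Consequently, if $P$ passes and $s\cdot\mathrm{polylog}\,m$ bits achieve error $\epsilon$ for all $m$, then two passes and $Ps\cdot\mathrm{polylog}\,m$ bits achieve error $3\epsilon$.

As applications, we classify the $f$-divergences that can be approximated multiplicatively to any accuracy, and we prove the exponential gap for the Chernoff information. We also give a natural divergence that is sketchable although it is not a function of $p-q$.

## 2 Preliminaries

For a finitely supported signed measure $\mu$ we write $\mu(F)=\int F\,d\mu$.

### 2.1 Profiles

A *scale* is a number $\tau\in\{1,\frac12,\frac14,\dots\}$. It *fits* $E$ if $\tau/4\le\mathrm{TV}(E)\le\tau$. Given a scale, represent item $i$ by the vector
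$$v_i=(x_i,y_i)=\Big(\frac{p_i+q_i}{2},\frac{p_i-q_i}{2\tau}\Big).$$
For $v=(x,y)\ne0$ let $\|v\|=|x|+|y|$ and $\theta(v)=y/\|v\|$. Let $[v]$ be the point mass of weight $\|v\|$ at $\theta(v)$, and put $[0]=0$.

**Definition 3** The *profile* of $E$ at scale $\tau$ is the measure $\mu=\sum_i[v_i]$.

The position $\theta(v_i)$ is an increasing function of $p_i/q_i$. It lies in $J=[-\theta_{\max},\theta_{\max}]$, where $\theta_{\max}=1/(1+\tau)$. With $e(\theta)=(1-|\theta|,\theta)$ we have $[v_i](e)=v_i$, so every profile satisfies $\mu(e)=(1,0)$. If $\tau$ fits $E$, the total mass of $\mu$ is at most 2.

Pairs with the same profile arise from one another by merging and splitting items, so we may write $D(\mu)$. A *hinge* is a function $(\theta-a)_+$ or $(-\theta-a)_+$ with $0\le a<\theta_{\max}$.

**Lemma 4** *If two profiles satisfy $\nu(H)\le\mu(H)$ for all hinges $H$, then $D(\nu)\le D(\mu)$. Also, $[A]+[B]-[A+B]$ is nonnegative on every hinge, for all item vectors $A,B$.*

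*Proof* Put $\ell_a(x,y)=(1-a)y-ax$. For $H=(\theta-a)_+$ we have $[v](H)=\ell_a(v)_+$, which gives the second claim. Moreover $\ell_a(v_i)$ is a positive multiple of $p_i-\gamma q_i$, and $\gamma$ runs through $[1,\infty)$ as $a$ varies. The other hinges exchange $p$ and $q$.

By the theorem of Blackwell (1953) on two hypotheses, one pair is a stochastic image of another if and only if $\sum_i(p_i-\gamma q_i)_+$ and $\sum_i(q_i-\gamma p_i)_+$ are no larger for it, for all $\gamma\ge1$. □

### 2.2 Two distances

A *tent* is a continuous function on $\mathbb R$ that rises linearly from zero and then falls linearly to zero. It must vanish elsewhere, have support in $[-2,2]$, and have slopes of absolute value at most 1. For profiles $\mu,\nu$ and $F\ge0$ let
$$d(F)=\big(\sqrt{\mu(F)}-\sqrt{\nu(F)}\big)^2 .$$

**Definition 5** $\Delta_1(\mu,\nu)$ is the supremum of $d(F)$ over tents, and $\Delta_2(\mu,\nu)$ is its supremum over indicators of intervals. For pairs, $\Delta_\kappa(E,E')$ is the minimum of 1 and the values $\Delta_\kappa(\mu,\nu)$ at all scales that fit both.

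For a tent $F$, the map $v\mapsto[v](F)$ is $O(1)$-Lipschitz. Since $d(F)\le|\mu(F)-\nu(F)|$, profiles $\mu=\sum[v_i]$ and $\nu=\sum[v_i']$ satisfy
$$\Delta_1(\mu,\nu)=O\Big(\sum_i\|v_i-v_i'\|\Big),\qquad \Delta_2(\mu,\nu)\le|\mu-\nu|(J).\tag{1}$$
For pairs of size $m$ at a fitting scale, the positions and masses of atoms are rationals with denominators $m^{O(1)}$. Distinct profiles are therefore at distance at least $m^{-O(1)}$, and $R_\kappa\le m^{O(1)}$.

Let $\operatorname{var}$ denote the total variation of a function. For $F$ on $J$ define
$$V_1(F)=\sup|F|+\sup|F'|+\operatorname{var}F',\qquad V_2(F)=\sup|F|+\operatorname{var}F .$$
We use $V_1$ for continuous piecewise linear functions and $V_2$ for piecewise monotone ones.

Passing from $F$ to $F_+$ increases $\sup|F'|+\operatorname{var}F'$ by at most a constant factor. Indeed, the two new slope jumps at the ends of an interior component of $\{F>0\}$ sum to at most the variation of $F'$ on that component. The corresponding bound for maxima and minima follows.

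**Lemma 6** *Let $\Delta=\Delta_\kappa(\mu,\nu)$. If $F\ge0$ then $d(F)=O(\Delta V_\kappa(F))$. For $F$ of arbitrary sign,*
$$|\mu(F)-\nu(F)|=O\Big(\sqrt{\Delta\,V_\kappa(F)\,\mu(|F|)}+\Delta\,V_\kappa(F)\Big).$$

*Proof* The second claim follows by applying the first to the positive and negative parts of $F$. For the first, note that $d$ is subadditive and positively homogeneous. When $\kappa=2$, write $F=\int_0^\infty\mathbf 1[F>u]\,du$. The number of intervals in $\{F>u\}$ integrates to at most $V_2(F)$.

When $\kappa=1$, extend $F$ linearly to vanish at $\pm2$, and by zero beyond. Consider the nonnegative, compactly supported, continuous piecewise linear functions whose slope jumps only where that of $F$ does, and only in the same direction. They form a pointed polyhedral cone, on which the variation of the derivative is a linear function.

An extreme element of this cone has a connected positivity set, since its restriction to any component also lies in the cone. It has only one breakpoint inside that set, since otherwise its value at one such breakpoint could be perturbed in both directions. So $F$ is a sum of triangles whose derivatives have variations summing to $O(V_1(F))$. A triangle whose derivative has variation $w$ is $w$ times a tent. □

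### 2.3 Set intersection

In the problem $\mathrm{INT}(a,b,c,g)$, Alice has a set $X$ of size $a+c$ and Bob has a set $Y$ of size $b+c$, in a universe of size $O(a+b+c)$. They must distinguish *high* inputs, with $|X\cap Y|\ge c$, from *low* inputs, with $|X\cap Y|\le c-g$. We use three known lower bounds for public-coin protocols.

- INDEX on $k$ bits needs $\Omega(k)$ bits of one-way communication (Kremer et al. 1999).
- Disjointness of two $k$-subsets of $[4k]$ needs $\Omega(k)$ bits (Razborov 1992).
- Given $t$ disjointness instances on $k$ bits, each with at most one common element, estimating the number of intersecting instances within $\sqrt t$ needs $\Omega(tk)$ bits, for $t,k$ above a constant. This is the 2-SUM bound of Woodruff and Zhang (2014); see also Cheng et al. (2024).

**Lemma 7** *There is an integer $t_0$ such that, for $k\ge t_0$ and any power of four $t\ge t_0$, there are problems $\mathrm{INT}(a,b,c,g)$ as follows.*

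| Type | $a$ | $b$ | $c$ | $g$ | Communication |
|---|---|---|---|---|---|
| (i) | $O(tk)$ | $O(t)$ | $O(t)$ | $\sqrt t$ | $\Omega(tk/\log^2t)$, one-way from Alice |
| (ii) | $O(tk)$ | $O(tk)$ | $O(t)$ | $\sqrt t$ | $\Omega(tk/\log^2t)$ |
| (iii) | $O(tk)$ | $O(t)$ | $O(tk)$ | $\sqrt t$ | $\Omega(tk/\log^2t)$ |
| (iv) | $2k$ | $0$ | $k$ | $1$ | $\Omega(k)$ |

*Proof* Type (iv) is disjointness with $X$ complemented. By the 2-SUM bound, estimating $|X\cap Y|\le t$ within $\sqrt t$, for $X,Y\subseteq[tk]$, needs $\Omega(tk)$ bits.

For one-way protocols this holds even when $|Y|\le t$ (compare Pagh et al. 2014). We use the reduction of Jayram et al. (2008). Alice has $w_1,\dots,w_k\in\{\pm1\}^{t'}$, where $t'$ is odd and a small constant fraction of $t$. Bob wants $w_j(i)$. Using public random $r_1,\dots,r_t\in\{\pm1\}^{t'}$, they set
$$X=\{(j',l):\langle r_l,w_{j'}\rangle>0\},\qquad Y=\{(j,l):r_l(i)=1\}.$$
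Then $|X\cap Y|$ is binomial with mean $t/4+w_j(i)\,\Omega(t/\sqrt{t'})$, so the estimate solves INDEX on $kt'$ bits.

To pass from estimation to INT, Alice adds $2t$ new elements and Bob adds the first $j$ of them. Both pad with private elements, so that $a=tk$, $c=2t$, and $b=t$ for (i) or $b=tk$ for (ii). Binary search over $j\in[0,2t]$, with amplification, finds the original intersection size within $\sqrt t$ using $O(\log^2t)$ runs. Alice's input does not depend on $j$, so one-way protocols remain one-way. Complementing $X$ in (ii) gives (iii), with $b=2t-g$ and $c=tk+g$. □

## 3 Lower bounds

The central theorem says that any two nearby pairs on which $D$ differs make $D$ hard to approximate.

**Theorem 8** *There is an absolute constant $C_0$ with the following property. Suppose a monotone divergence $D$ has an $\epsilon$-approximation on streams of size $m^{C_0}$ that uses $P$ passes and $s\ge1$ bits. Then*
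$$Ps=\Omega\big(R/\log^8(2R)\big)$$
*for $R=R_2(D,6\epsilon,m)$. If $P=1$, this also holds for $R=R_1(D,6\epsilon,m)$.*

The proof of the Shift Invariance Theorem hides a small change in a background designed for the purpose. Here nothing is known about $D$ away from the two given pairs, so the background has to be cut out of one of them. We first find a structured perturbation of that pair which nearly dominates the other. We then show that such perturbations cannot be detected.

Throughout this section $\kappa\in\{1,2\}$, and $P=1$ if $\kappa=1$. Let $\mu,\nu$ be distinct profiles of pairs of size $m$, at a scale that fits both. Put $\Delta=\Delta_\kappa(\mu,\nu)$ and $L=\lceil\log_2(2/\Delta)\rceil$. Let $h_0$ and $\eta$ be powers of two with
$$\frac1{2C_1L}<h_0\le\frac1{C_1L},\qquad C_2L\sqrt\Delta\le\eta<2C_2L\sqrt\Delta .$$
Here $C_1$ is a large constant and $C_2$ is large compared with $C_1$. The theorem is trivial unless $\Delta$ is below a small constant, so we assume this, and then $\eta\le h_0$. The powers of two in $[\eta,h_0]$ are called *levels*. There are at most $L$ of them.

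Call the algorithm *cheap* if $Ps\,\eta^2L^6$ is below a sufficiently small constant. It suffices to prove that a cheap algorithm forces
$$D(\nu)\le D(\mu)+6\epsilon.\tag{2}$$

### 3.1 Finding a perturbation

Let $\|F\|_{(2)}=\sup|F|$, and let $\|F\|_{(1)}$ be the maximum of $\sup|F|$ and the Lipschitz constant of $F$. For each level $h$ define a set of signed measures
$$K_h=\big\{\xi:\ |\xi|\le h\mu,\ \ \xi(F)\le(\eta^2/h)\|F\|_{(\kappa)}\text{ for all }F\big\},$$
and let $K=\sum_hK_h$. These sets are compact and convex, and they contain 0.

A perturbation must preserve $\mu(e)=(1,0)$, which we arrange as follows. Let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to $\theta>0$ and $\theta\le0$. Then $\mu_+(e)=(x_0,y_0)$ and $\mu_-(e)=(1-x_0,-y_0)$, where $0\le x_0\le 1$ and $y_0\ge1/8$. Hence every $v\in\mathbb R^2$ equals $\alpha_+(v)\mu_+(e)+\alpha_-(v)\mu_-(e)$, with $\alpha_\pm$ linear and $|\alpha_\pm(v)|\le8\|v\|$. Define
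$$\Pi\xi=\xi-\alpha_+(\xi(e))\,\mu_+-\alpha_-(\xi(e))\,\mu_- ,$$
so that $(\Pi\xi)(e)=0$.

Call a function on $J$ *admissible* if it is continuous, piecewise linear, and convex on each side of 0.

**Lemma 9** *If $G$ is admissible and $\|F\|_{(\kappa)}\le\lambda$, then there is $F^*$ with $V_\kappa(F^*)=O(\lambda)$ and $|G-F^*|\le|G-F|$ pointwise.*

*Proof* For $\kappa=2$, truncate $G$ at $\pm\lambda$. This works because $G$ has at most four monotone pieces.

For $\kappa=1$, cut $J$ into at most six intervals on which $G$ is convex and one of $|G'|\le\lambda$, $G'>\lambda$, $G'<-\lambda$ holds throughout. On intervals of the last two kinds $G-F$ is monotone, and we cut once more so that it has constant sign.

On each resulting interval, let $F_{\rm lo}\le F\le F_{\rm hi}$ be the least and greatest $\lambda$-Lipschitz functions that agree with $F$ at the endpoints. Each has at most two linear pieces. Let $F^*$ be the pointwise median of $F_{\rm lo},G,F_{\rm hi}$. It is continuous on $J$, bounded by $3\lambda$, and at least as close to $G$ as $F$ is.

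On an interval with $|G'|\le\lambda$, all three derivatives have supremum and variation $O(\lambda)$, and so does the derivative of the median. On any other interval, $G\ge F$ implies $G\ge F_{\rm hi}$, and $G\le F$ implies $G\le F_{\rm lo}$. So there $F^*$ is one of $F_{\rm lo},F_{\rm hi}$. □

The next proof uses the dyadic decomposition familiar from real interpolation (Bergh and Löfström 1976).

**Lemma 10** *For every admissible $G$,*
$$\nu(G)-\mu(G)\le\max_{\xi\in K}(\Pi\xi)(G)+\eta^2V_\kappa(G)/3 .$$

*Proof* Let $\hat G=G-\mu_+(G)\,\alpha_+\circ e-\mu_-(G)\,\alpha_-\circ e$. This function is admissible and $V_\kappa(\hat G)=O(V_\kappa(G))$. Also $(\Pi\xi)(G)=\xi(\hat G)$, and $(\nu-\mu)(G)=(\nu-\mu)(\hat G)$ because $\nu(e)=\mu(e)$.

Put $r=\max_{\xi\in K}\xi(\hat G)\ge0$. For each level, the minimax theorem gives
$$r\ge\max_{\xi\in K_h}\xi(\hat G)=\max_{|\xi|\le h\mu}\inf_F\Big(\xi(\hat G-F)+\frac{\eta^2}{h}\|F\|_{(\kappa)}\Big)=\min_F\Big(h\,\mu(|\hat G-F|)+\frac{\eta^2}{h}\|F\|_{(\kappa)}\Big).$$
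Here $F$ ranges over functions on the support of $\mu$, and these extend to $J$ with the same norm. By Lemma 9 there are functions $F_h$ with
$$\mu(|\hat G-F_h|)\le r/h,\qquad V_\kappa(F_h)=O(rh/\eta^2).$$

Now write
$$\hat G=F_\eta+\sum_{\eta<h\le h_0}(F_h-F_{h/2})+(\hat G-F_{h_0}).$$
Each term $F$ other than the last has $V_\kappa(F)=O(rh/\eta^2)$ and $\mu(|F|)=O(r/h)$, where $h$ is its level. For $F_\eta$ this uses $\mu(J)\le2$. By Lemma 6, each such term contributes $O(r\sqrt\Delta/\eta)$ to $(\nu-\mu)(\hat G)$. The last term contributes
$$O\Big(r\sqrt\Delta/\eta+\sqrt{\Delta V_\kappa(G)\,r/h_0}+\Delta V_\kappa(G)\Big).$$
By the inequality of arithmetic and geometric means, the total is at most
$$r/2+O(rL\sqrt\Delta/\eta)+O(\Delta V_\kappa(G)/h_0).$$
This is at most $r+\eta^2V_\kappa(G)/3$ when $C_2$ is large enough. □

### 3.2 Hiding the perturbation

Let $\xi_0=0$ if $\kappa=1$, and $\xi_0=\eta^2\big([e(\theta_{\max})]+[e(-\theta_{\max})]\big)$ if $\kappa=2$.

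**Lemma 11** *Suppose the algorithm is cheap. Let $\xi\in K$, and let $\nu'$ be a profile with*
$$\nu'(H)\le\max\{0,\ (\mu+\Pi\xi+\Pi\xi_0)(H)\}\quad\text{for all hinges }H.$$
*Then $D(\nu')\le D(\mu)+2\epsilon$.*

*Proof* Call $[A]+[B]-[A+B]$ a *spread*. It is the change in the profile when Alice's vector $A$ and Bob's vector $B$ land on different items instead of the same one. We express the perturbation through spreads and then let instances of INT control them.

*Step 1: pieces.* Write $\xi=\sum_h\xi_h$ with $\xi_h\in K_h$. Fix $h$ and put $\beta=\eta^2/h\le h$. We claim that $\xi_h$ is a sum, without cancellation, of pieces $\pi$ satisfying $\sum_\pi\|\pi(e)\|\le2\beta$. Each piece has the form $\pm[u]$ or, only if $\kappa=1$, the form $[u]-[u']$.

For $\kappa=2$ take the atoms of $\xi_h$. For $\kappa=1$ apply Kantorovich–Rubinstein duality on $J$ with an extra point at distance 1 from all others. It gives a partial matching of the positive and negative parts of $\xi_h$ in which transport cost plus unmatched mass is at most $\beta$. The claim follows because $e$ is 2-Lipschitz. The pieces of $\xi_0$ are its atoms.

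*Step 2: spreads.* For each piece, $\Pi\pi$ is a sum of terms $\pm[w_j]$ with $\sum_j\pm w_j=0$. Call the terms of $\pi$ *rare*, and those coming from $\mu_\pm$ *common*. Ignoring signs, the rare terms at level $h$ sum to at most $h\mu$, and the common ones to at most $16\beta\mu$. For $\xi_0$ the common terms sum to at most $16\eta^2\mu$.

The extreme rays of the cone $\{\lambda\ge0:\sum_j\pm\lambda_jw_j=0\}$ have at most three nonzero coordinates. Decompose the all-ones vector into such rays (a conformal decomposition; Rockafellar 1969). All $w_j$ have positive first coordinate, so each ray involves both signs. Thus $\Pi\pi$ becomes a sum of spreads and negated spreads. Discard the negated spreads. By Lemma 4, no hinge value decreases.

In a remaining spread, $A$ and $B$ come from terms of equal sign, so they are not both rare. Name them so that $A$ is common. If $\kappa=2$, at most one of $A,B,A+B$ is rare. For $\xi_0$ the term $A+B$ is common, because the rare terms are positive.

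Group the spreads into at most $2L+1$ classes as in the table below. For a class, let $\mu_A,\mu_B,\mu_S$ be the sums of $[A],[B],[A+B]$ over its spreads. An entry $z$ means that the measure is at most $O(z)\mu$.

| Type | Class | $\mu_A$ | $\mu_B$ | $\mu_S$ |
|---|---|---|---|---|
| (i) | $\kappa=1$, level $h$ | $\beta$ | $h$ | $h$ |
| (ii) | $\kappa=2$, level $h$, $B$ common | $\beta$ | $\beta$ | $h$ |
| (iii) | $\kappa=2$, level $h$, $B$ rare | $\beta$ | $h$ | $\beta$ |
| (iv) | $\kappa=2$, from $\xi_0$ | $\eta^2$ | no bound | $\eta^2$ |

*Step 3: rounding.* All our vectors lie on at most $m+2$ rays. In $(p,q)$-coordinates, each ray contains an integer vector with entries at most $m^2$. A nonzero spread is determined up to a multiplier by its three rays, and it is a multiple of a spread with integer entries of size $m^{O(1)}$.

Within each class, combine spreads that have the same ordered rays, and round each multiplier up to a multiple of $m^{-C}$. No hinge value decreases. Every atom of $\mu$ has mass at least $1/(2m)$, and $\eta\ge m^{-O(1)}$. So the table remains valid for a large constant $C$.

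*Step 4: the stream.* Give each class a problem of the same type from Lemma 7. Let $\gamma$ be a small constant. At level $h$, let $k=t_0h^2/\eta^2$, and let $t$ be the largest power of four with $\sqrt t\le\gamma/(hL)$. Then $t\ge t_0$ if $C_1$ is large. For type (iv) let $k=\lfloor\gamma/(L\eta^2)\rfloor$. Each problem needs $\Omega(1/(\eta^2L^4))$ bits. Comparing the two tables gives
$$(a\mu_A+b\mu_B+c\mu_S)/g\le O(\gamma/L)\,\mu$$
for every class. For small $\gamma$, the remainder $\mu-\sum_{\rm classes}(a\mu_A+b\mu_B+c\mu_S)/g$ is therefore nonnegative.

Alice inserts the remainder, one item per atom. For each class, each of its spreads, and each element $z$ of its universe, there is one further item. Alice adds $A/g$ to this item if $z\in X$, and Bob adds $B/g$ if $z\in Y$. The resulting profile is
$$\mu+\sum_{\rm classes}\frac{c-|X\cap Y|}{g}\,(\mu_A+\mu_B-\mu_S).$$
The vectors sum to $(1,0)$. They have a common denominator $m^{O(1)}$, since each $g$ is a power of two. So this profile is realized by a stream of size $m^{O(1)}$ in which Alice's elements precede Bob's.

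By Lemma 4, the divergence is at most $D(\mu)$ if all inputs are high, and at least $D(\nu')$ if all are low. If $D(\nu')>D(\mu)+2\epsilon$, the algorithm distinguishes these cases with advantage $1/2$. The players can simulate it with $O(Ps)$ bits, and with one message if $P=1$.

*Step 5: hybrids.* A protocol whose acceptance probabilities on high and low inputs are separated by $1/(9L)$ solves its problem after $O(L^2)$ repetitions. The algorithm is cheap. So by the minimax theorem, each class has a distribution on high inputs and a distribution on low inputs that no protocol of cost $O(Ps)$ distinguishes with advantage $1/(9L)$. For $\kappa=1$ this refers to one-way protocols.

Switch the classes from high to low one at a time, sampling the other inputs with public coins. The total advantage is at most $(2L+1)/(9L)<1/2$, a contradiction. □

### 3.3 Removing the error term

It remains to absorb the last term in Lemma 10. We do so by making $\nu$ slightly less informative.

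**Lemma 12** *If the algorithm is cheap, there is a profile $\nu'$ with $D(\nu)\le D(\nu')+4\epsilon$ such that:*

1. *If $\kappa=1$, every hinge satisfies $\nu'(H)=0$ or $\nu'(H)\le\nu(H)-\eta^2$.*
2. *If $\kappa=2$, every hinge satisfies $\nu'(H)=(1-\eta^2)\nu(H)$.*

*Proof* Write $\nu=\sum_i[v_i]$. Let $\Lambda_+(a)$ and $\Lambda_-(a)$ be the sums of the positive and negative parts of the numbers $\ell_a(v_i)$. Then $\Lambda_-(a)=a+\Lambda_+(a)$ and $\Lambda_+(a)\ge\Lambda_+(0)-2a$. It follows that
$$\Lambda_-(a)\ge\Lambda_+(0)/2.\tag{3}$$
For a fixed $a$, and all $i,j$ with $\ell_a(v_i)>0>\ell_a(v_j)$, put
$$A_{ij}=\frac{\ell_a(v_i)}{\Lambda_-(a)}\,v_j,\qquad B_{ij}=\frac{|\ell_a(v_j)|}{\Lambda_-(a)}\,v_i .$$
Then $\sum[B_{ij}]$ is the part of $\nu$ above $a$, and $\sum[A_{ij}]$ is a $\Lambda_+(a)/\Lambda_-(a)$ fraction of the part below $a$. Each $A_{ij}+B_{ij}$ has position exactly $a$.

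For $\kappa=2$ take $a=0$ and $k=\eta^{-2}$. Given $k$-subsets $X,Y$ of $[4k]$, Alice puts $A_{ij}/k$ on item $(z,i,j)$ for $z\in X$, and Bob puts $B_{ij}/k$ on it for $z\in Y$. Alice also inserts the atom of $\nu$ at 0. Disjoint sets give $\nu$. In general, all hinge values are multiplied by $1-\eta^2|X\cap Y|$. Let $\nu'$ be the profile for $|X\cap Y|=1$. A cheap algorithm cannot solve disjointness, so $D(\nu)\le D(\nu')+2\epsilon$.

For $\kappa=1$ take $k=\eta^{-2}/32$, and choose $a$ with $\Lambda_-(a)=k\Lambda_+(a)$. Such an $a$ exists by continuity. It is rational with denominator $m^{O(1)}$, because the equation is piecewise linear. Given $w\in\{0,1\}^k$, Alice puts $A_{ij}$ on item $(z,w_z,i,j)$ for each $z\in[k]$, and she inserts the atom of $\nu$ at $a$. Given an index $z$, Bob puts $B_{ij}$ on $(z,1,i,j)$. The profile is $\nu$ if $w_z=0$, and a fixed profile $\nu''$ if $w_z=1$. By the INDEX bound, $D(\nu)\le D(\nu'')+2\epsilon$.

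The profile $\nu''$ arises by merging, so no hinge value increases. It has no mass above $a$. For $0\le a'<a$, the value of $(\theta-a')_+$ drops by
$$\sum_{i,j}\big(\ell_{a'}(A_{ij})_+-\ell_{a'}(A_{ij})\big)=\Lambda_-(a')/k .$$
Now apply the mirror-image construction to $\nu''$, losing another $2\epsilon$, and call the result $\nu'$. The quantity $\Lambda_+(0)=\Lambda_-(0)$ is at least $1/8$ for $\nu$ and at least $1/16$ for $\nu''$. By (3), every drop in either construction is at least $1/(32k)=\eta^2$. □

*Proof of Theorem 8* Suppose the algorithm is cheap, and take $\nu'$ from Lemma 12. Let $G$ be a convex combination of hinges $H$ with $\nu'(H)>0$. We claim that
$$\nu'(G)\le\max_{\xi\in K}\,(\mu+\Pi\xi+\Pi\xi_0)(G).\tag{4}$$
For $\kappa=1$ this follows from Lemma 10, since $V_1(G)\le3$ and $\nu'(G)\le\nu(G)-\eta^2$.

For $\kappa=2$ we have $\Pi\xi_0=\xi_0-2\eta^2(1-\theta_{\max})\mu$ and $V_2(G)\le2\big(G(\theta_{\max})+G(-\theta_{\max})\big)$. Hence
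$$(\mu+\Pi\xi_0)(G)\ge(1-\eta^2)\mu(G)+\eta^2V_2(G)/2 .$$
Multiplying the inequality of Lemma 10 by $1-\eta^2$ gives (4).

The set $K$ is compact and convex, and $(\mu+\Pi\xi+\Pi\xi_0-\nu')(G)$ is affine in each of $\xi$ and $G$. By the minimax theorem, a single $\xi$ works for all $G$. Lemma 11 now gives $D(\nu')\le D(\mu)+2\epsilon$, and (2) follows. So if (2) fails, then $Ps=\Omega(1/(\eta^2L^6))=\Omega(1/(\Delta L^8))$. □

## 4 Algorithms

We first match Theorem 8 and then evaluate the bounds for particular divergences. The algorithm combines precision sampling (Andoni et al. 2011) with a multilevel estimator (Giles 2008).

**Theorem 13** *On streams of size $m$, every monotone $D$ has an $\epsilon$-approximation that uses $\kappa$ passes and $\tilde O(R_\kappa(D,2\epsilon,m))$ bits, for $\kappa=1,2$. The stored summary depends on $D$ only through its size. For $\kappa=1$ it is a linear sketch.*

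*Proof* We keep the number of elements with each label, and we apply identical linear sketches to the two count vectors. After the pass we can form the sketch of any linear combination of $p$ and $q$. In particular, the sketch of Indyk (2000) estimates $\mathrm{TV}(E)$ within a factor 2 with probability $9/10$. If the estimate is 0, we output the value that $D$ takes whenever $p=q$. Otherwise we obtain a scale that fits. Let $\mu$ be the profile at that scale.

Let $N\le m^{O(1)}$ be a power of two. For each tent ($\kappa=1$) or interval indicator ($\kappa=2$) $F$, we will use $\tilde O(N)$ bits to find $\hat\mu(F)\ge0$ with
$$|\hat\mu(F)-\mu(F)|=\tilde O\big(\sqrt{\mu(F)/N}+1/N\big)\tag{5}$$
with high probability. This means probability $1-m^{-C}$ for any desired constant $C$.

*Units.* A *unit* draws independent uniform $u_i\in(0,1)$ and sets $z_i=v_i/u_i$. A *reading at precision $\sigma$* is a list of estimates with $\|\hat z_i-z_i\|\le\sigma$ for all $i$.

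The number of $i$ with $\|z_i\|>r$ is a sum of independent indicators with mean at most $2/r$. So with high probability, $O(\log m)$ items have $\|z_i\|>1$, and the $j$-th largest norm is $O(1/j)$ for all $j$ beyond $O(\log m)$.

Count-Sketch with $O(k\log m)$ counters recovers every coordinate of a vector with error at most $k^{-1/2}$ times the $\ell_2$ norm of all but its $k$ largest entries (Charikar et al. 2002). Hence a linear sketch of $\tilde O(1/\sigma)$ bits gives a reading with high probability. Rounding each $1/u_i$ to $O(\log m)$ bits is absorbed in the error. Call a unit *good* if these events hold.

Let $\chi(r)=\min\{1,(r-2)_+\}$, let $\psi(z)=F(\theta(z))\chi(\|z\|)$, and let $Z=\sum_i\psi(z_i)$. For $r\le2$ we have $\int_0^1\chi(r/u)\,du=r\ln\frac32$. Therefore
$$\mathbb E Z=\mu(F)\ln\tfrac32 .$$

*Two passes.* Use $N$ units with readings at precision $1/2$. In the second pass, count exactly the $O(\log m)$ items of each unit with $\|\hat z_i\|>3/2$. On a good unit this determines $Z$, and $0\le Z=O(\log m)$. Bernstein's inequality gives (5).

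*One pass.* For a tent, $\psi$ is 3-Lipschitz and at most 2. From a reading at precision $\sigma$ compute
$$Z_\sigma=\sum_i\big(\psi(\hat z_i)-3\sigma\big)_+ .$$
Then $Z_1=0$, and on a good unit
$$0\le Z-Z_\sigma\le\min\{Z,\ O(\sigma\log m)\}.$$
For each $\sigma=\frac12,\frac14,\dots,\frac1N$, take $N\sigma$ units with readings at precisions $\sigma$ and $2\sigma$, and average $Z_\sigma-Z_{2\sigma}$. The total space is $\tilde O(N)$. The expectations of these averages sum to $\mathbb EZ_{1/N}$, which is within $\tilde O(1/N)$ of $\mathbb EZ$.

Restricted to good units, each difference has absolute value $\tilde O(\sigma)$ and second moment $\tilde O(\sigma\mu(F))$. Bad units change the expectations negligibly, since $0\le Z_\sigma\le2m$. By Bernstein's inequality each average has error within the bound in (5). Summing over $\sigma$ gives (5).

*Decoding.* There are $m^{O(1)}$ possible atom positions, so only $m^{O(1)}$ intervals matter. The tents have a $1/N$-net of size $N^{O(1)}$ in the supremum norm. With high probability (5) holds throughout this finite family, and then
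$$\big(\sqrt{\hat\mu(F)}-\sqrt{\mu(F)}\big)^2\le\rho\quad\text{for a fixed }\rho=\tilde O(1/N).$$
Call a pair of size $m$ *consistent* if the scale fits it and its profile satisfies these inequalities in place of $\mu$. The input is consistent, and any two consistent pairs have $\Delta_\kappa=\tilde O(1/N)$. For a suitable $N=\tilde O(R_\kappa(D,2\epsilon,m))$, their divergences differ by at most $2\epsilon$. We output the midpoint of the range of these values. □

**Corollary 14** (No third pass) *Suppose a monotone divergence has a $P$-pass $\epsilon$-approximation with $s$ bits on streams of size $m^{C_0}$. Then it has a two-pass $3\epsilon$-approximation with $\tilde O(Ps)$ bits on streams of size $m$. If $P=1$, a linear sketch of $\tilde O(s)$ bits suffices.*

*Proof* Theorem 8 bounds $R_\kappa(D,6\epsilon,m)$ by $\tilde O(Ps)$. Apply Theorem 13 with error $3\epsilon$. □

Linear sketches can be merged. So for monotone divergences, the one-pass bounds carry over to the distributed model about which Guha et al. (2008) asked.

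### 4.1 Multiplicative approximation of $f$-divergences

Let $\mathcal D_f=\sum_ip_if(q_i/p_i)$, where $f\ge0$ is convex, $f(1)=0$, and $f$ is not identically zero. Guha et al. (2008) showed that unbounded $f$-divergences are hard, so we assume that $\mathcal D_f$ is bounded. With $r_i=(p_i-q_i)/(p_i+q_i)$ we have $\mathcal D_f=\sum_ix_i\phi(r_i)$, where $\phi(r)=(1+r)f\big(\frac{1-r}{1+r}\big)$ is convex. Define the nondecreasing function
$$\omega(r)=\frac{\phi(r)+\phi(-r)}{2r},\qquad 0<r\le1 .$$
Constants in this subsection may depend on $f$.

**Corollary 15** ($f$-divergences)

1. *Unless $\mathcal D_f$ is a multiple of $\ell_1$, there is $\epsilon>0$ for which a one-pass $(1+\epsilon)$-factor approximation needs $m^{\Omega(1)}$ bits.*
2. *For $\epsilon\le1$, two passes and $\tilde O(\epsilon^{-2}/\omega(m^{-2}))$ bits give a $(1+\epsilon)$-factor approximation.*
3. *A constant-factor approximation in a constant number of passes needs $\tilde\Omega(\min\{1/w,1/\omega(w)\})$ bits, for some $w=m^{-\Theta(1)}$.*

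So polylogarithmic space is possible in two or more passes exactly when $\omega(r)\ge1/\mathrm{polylog}(1/r)$ as $r\to0$. This includes every bounded divergence whose $f$ has a corner at 1, and some whose $f$ is differentiable.

*Proof* For $w\le r$, let $E(w,r)$ have three items, with $(x_i,r_i)$ equal to $(w/2r,\pm r)$ and $(1-w/r,0)$. It has $\mathrm{TV}=w$ and $\mathcal D_f=w\,\omega(r)$. We take $w$ to be a power of two and apply our theorems to $\ln\mathcal D_f$.

If $\omega$ is constant, then $\phi$ is linear on each side of 0 and $\mathcal D_f$ is a multiple of $\ell_1$. Otherwise fix rationals $r,r'$ with $\omega(r)<\omega(r')$. At scale $w$, (1) gives $\Delta_1(E(w,r),E(w,r'))=O(w)$. Theorem 8 gives part 1.

For part 2, note that $\mathcal D_f=\mu(G)$ for $G(\theta)=(1-|\theta|)\,\phi\big(\tau\theta/(1-|\theta|)\big)$. This function is nonnegative, monotone on each side of 0, and at most $2\omega(1)\tau$. So $d(G)=O(\tau\Delta_2)$ by Lemma 6. By Jensen's inequality,
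$$\mathcal D_f\ge\phi(\mathrm{TV}/2)+\phi(-\mathrm{TV}/2)\ge\tau\,\omega(m^{-2})/4 .$$
Hence $R_2(\ln\mathcal D_f,\epsilon,m)=O(\epsilon^{-2}/\omega(m^{-2}))$.

For part 3, let $\lambda$ be a power of two that is about a large constant times $\max\{w,\omega(w)\}$. We may assume $\lambda\le1$. Mix into $E(w,w)$, with weight $\lambda w$, a pair with disjoint supports on two new items. This raises $\mathcal D_f$ from $w\,\omega(w)$ to at least $\lambda w\,\omega(1)$. At scale $2w$, (1) gives $\Delta_2=O(\lambda)$, and Theorem 8 applies. □

### 4.2 Divergences that are not decomposable

The Chernoff information is the best error exponent for testing $p$ against $q$. It equals $-\ln\inf_{0<\alpha<1}B_\alpha$, where $B_\alpha=\sum_ip_i^\alpha q_i^{1-\alpha}$. Let $\mathcal C$ be its minimum with 1.

**Corollary 16** (Chernoff information) *Let $\epsilon$ be small and $m\ge(1/\epsilon)^{C/\epsilon}$, for a large constant $C$. Up to factors polylogarithmic in $m$, the space needed to $\epsilon$-approximate $\mathcal C$ is $(1/\epsilon)^{\Theta(1/\epsilon)}$ in one pass, and $\epsilon^{-2}$ in any larger constant number of passes.*

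*Proof* Note that $\mathcal C$ is a Lipschitz function of $\inf_\alpha B_\alpha$.

*Several passes.* We have $1-B_\alpha=\sum_i\big(\alpha p_i+(1-\alpha)q_i-p_i^\alpha q_i^{1-\alpha}\big)$. This equals $\mu(G)$ for a function $0\le G\le2$ that is monotone on each side of 0. Lemma 6 gives $R_2=O(\epsilon^{-2})$. Conversely, $E(w,1)$ has $B_\alpha=1-w$. The choices $w=1/2$ and $w=1/2+\Theta(\epsilon)$ give pairs with $\Delta_2=O(\epsilon^2)$.

*One pass, lower bound.* Let $p=(\frac12,\frac12)$. For $q=(0,1)$ we have $\mathcal C=\ln2$. Now take $q=(\sigma,1-\sigma)$ with $1/\sigma=\lfloor(10\epsilon)^{-1/(10\epsilon)}\rfloor$. Writing $\lambda=1-\alpha$,
$$2B_\alpha=2^\lambda\big(\sigma^\lambda+(1-\sigma)^\lambda\big).$$
This is at least $2^{10\epsilon}$ if $\lambda\ge10\epsilon$, and at least $1+10\epsilon-\sigma$ otherwise. So $\mathcal C<\ln2-6\epsilon$. By (1) at scale 1, the two pairs have $\Delta_1=O(\sigma)$.

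*One pass, upper bound.* Put $M(\gamma)=\sum_i\min\{p_i,\gamma q_i\}$. Then
$$B_\alpha=\alpha(1-\alpha)\int_0^\infty M(\gamma)\,\gamma^{\alpha-2}\,d\gamma .$$
For $\gamma\ge1$, the quantity $1-M(\gamma)$ is a hinge value multiplied by at most $2\gamma$. By Lemma 6, it differs between two pairs by at most $\min\{1,\gamma\delta\}$, where $\delta=O(\sqrt{\Delta_1})$. Integrating, and treating $\gamma<1$ symmetrically, shows that $B_\alpha$ differs by at most $\delta^{1-\alpha}+\delta^\alpha$.

Since $B_\alpha\in[0,1]$ is convex in $\alpha$, restricting $\alpha$ to $[\epsilon,1-\epsilon]$ changes its infimum by at most $2\epsilon$. So $\mathcal C$ differs by $O(\epsilon+\delta^\epsilon)$. Rescaling $\epsilon$ gives $R_1\le(1/\epsilon)^{O(1/\epsilon)}$. □

Our last example shows that sketchability does not force shift invariance once decomposability is dropped. Let
$$\mathcal A(p,q)=\sum_{i<j}|p_iq_j-p_jq_i|.$$
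This is twice the area between the optimal ROC curve and the diagonal, so it is monotone. On $E(w,r)$ it equals $2w-w^2/r$, although $p-q$ does not depend on $r$.

**Corollary 17** (ROC area) *A linear sketch of $\tilde O(\epsilon^{-2})$ bits approximates $\mathcal A$ within a factor $1+\epsilon$.*

*Proof* We have $\mathcal A=\tau\iint|\det(e(\theta),e(\theta'))|\,d\mu(\theta)\,d\mu(\theta')$, and the integrand has $V_1=O(1)$ in each variable. Two applications of Lemma 6 show that $\mathcal A$ differs between two pairs by $O(\tau\sqrt{\Delta_1})$. Merging the items into $\{p_i>q_i\}$ and its complement shows that $\mathcal A\ge\mathrm{TV}\ge\tau/4$. Hence $R_1(\ln\mathcal A,\epsilon,m)=O(\epsilon^{-2})$. □

## 5 Conclusions and open questions

The data processing inequality alone determines what a small-space algorithm can learn about a divergence. In one pass it can weigh the likelihood ratios against tents. In two it can weigh them against sharp intervals, and further passes reveal essentially nothing more.

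Our bounds lose a factor of three in the error and a polynomial in the stream size. The second loss means that they do not fix the exponent when the space is itself a power of $m$. Our decoder also searches over all consistent pairs. Can these losses be reduced, and can decoding be made efficient given an oracle for $D$?

A second question concerns three or more distributions. There the order induced by stochastic maps is no longer described by hinges, and Lemma 6 has no evident analogue. Is a third pass still unnecessary?
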